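\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Status Updates from Many Uncoordinated Streams in a Preemptive Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ streams that update a monitor through a bufferless server, where each new update preempts the one in service. The service times are i.i.d.\ with Laplace transform $P_\lambda$, and we assume $\sup_\lambda\lambda P_\lambda<\infty$. For independent Poisson streams of total rate $\lambda$, the smallest sum of average ages is known to be $M^2/(\lambda P_\lambda)$. We ask what can be gained if the streams stay independent, with no feedback and no common clock, but follow arbitrary stationary point processes. We determine the optimum to leading order as $M\to\infty$. It is given by a variational formula and is approached by nearly periodic bursts of updates. If the service time is constant or has a log-concave density, bursts of one update suffice, the optimum is asymptotic to $M^2\inf_\lambda\{1/(\lambda P_\lambda)-1/(2\lambda)\}$, and Poisson streams are asymptotically optimal for the peak age. When the rates are unconstrained, the limiting gain in average age over the best Poisson streams is a factor below $1.262$ for these service laws. For general service laws it is at most $e$, and the constant $e$ cannot be lowered.
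\end{abstract}

\section{Introduction}
\label{sec:intro}

The age of information \cite{KYG} measures how out of date a monitor is. If the newest update of stream $i$ delivered by time $t$ was generated at $u_i(t)$, the age of that stream is $\Delta_i(t)=t-u_i(t)$. In a stationary system its average age is
\begin{equation}
\label{eq:age}
\Delta_i=\E\left(\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_i(t)\,\dd t\right)=\E\left(\Delta_i(0)\right).
\end{equation}
The average peak age $\Delta_{peak,i}$ \cite{Costa} is the expected long-run mean of the values of $\Delta_i(t)$ just before the deliveries of stream $i$. We take this mean to be infinite when nothing is delivered.

Najm and Telatar \cite{NT} computed both metrics for $M$ Poisson streams sharing an M/G/1/1 preemptive queue, extending the exponential case of \cite{YK}. With service time $S$, total rate $\lambda$ and $P_\lambda=\E(e^{-\lambda S})$, they showed that equal rates minimize the sums over the streams, and that these sums are then
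\begin{equation}
\label{eq:NT}
\Delta_{tot}=\frac{M^2}{\lambda P_\lambda},\quad
\Delta_{peak,tot}=\Delta_{tot}+\frac{M\,\E(Se^{-\lambda S})}{P_\lambda}.
\end{equation}
They also noted that their source is equivalent to $M$ independent Poisson sources. So \eqref{eq:NT} can be achieved by devices that share no clock and hear neither the monitor nor each other.

In this paper we ask what the best performance of such devices is. We keep the queue and the independence of the streams, and let each stream use any stationary point process. Two features make the answer unclear. Carefully designed schedules can prevent two streams from colliding repeatedly. Also, a superposition of many independent streams need not be close to Poisson, because each stream may send its updates in bursts.

Later work on this queue gives the joint law of the ages, in a stationary framework and explicitly for Poisson streams \cite{JM}, and analyzes probabilistic preemption \cite{Moltafet}. Generation times have been optimized for a single stream \cite{SU,LIU}, and several streams have been scheduled by a central controller \cite{SUK,SV}. Our constraint is closest to that of the collision channel without feedback of Massey and Mathys \cite{MM}, whose criterion is throughput. On collision channels, the age has been studied for particular families of schemes, such as ALOHA \cite{KY} and protocol sequences \cite{Liu}. We know of no earlier result that identifies the optimal age over all independent schedules, even for constant service times.

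Assuming $\sup_\lambda\lambda P_\lambda<\infty$, we find the limit of the optimal total age divided by $M^2$ (Theorem~\ref{thm:main}). The main step shows that cutting all schedules into independent bursts loses nothing to leading order. For constant or log-concave service we evaluate the limit in closed form (Theorem~\ref{thm:lc}). In addition, for unconstrained rates, we show that the supremum over service laws of the limiting gain over \eqref{eq:NT}, taken at the best $\lambda$, is exactly $e$ (Theorem~\ref{thm:e}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:age} derives the optimal age, and Section~\ref{sec:poisson} compares it with that of Poisson streams.

\section{System Model}
\label{sec:model}

Stream $i$ generates updates at the points of a stationary simple point process $\Xi^{(i)}$ on $\mathbb R$ with finite rate $\lambda_i$. A \emph{strategy} is a choice of $M$ such processes that are mutually independent. Their laws may differ, need not be ergodic, and may be designed jointly from $M$ and the service law. For example, each stream may repeat its own deterministic pattern with an independent uniform time offset. Almost surely no two streams have a common point.

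The service times are i.i.d.\ copies of a finite random variable $S$, independent of the streams, and $F(x)=\Prob(S\le x)$. An update generated at $t$ with service time $S$ is delivered at $t+S$ if no update is generated in the open interval $(t,t+S)$. Otherwise it is lost. Given a rate budget $\Lambda\in(0,\infty]$, let $\Delta^*_\Lambda(M)$ be the infimum of $\Delta_{tot}=\sum_i\Delta_i$ over strategies with $\sum_i\lambda_i\le\Lambda$.

Throughout the paper we assume that
\begin{equation}
\label{eq:CP}
C_P=\sup_{\lambda>0}\lambda P_\lambda<\infty .
\end{equation}
This holds if $S$ has a bounded density or is bounded away from zero. By \eqref{eq:NT}, the infimum of the total age over Poisson streams is $M^2/C_P$, so \eqref{eq:CP} excludes only the laws for which this infimum is zero. Since $P_{1/x}\ge e^{-1}F(x)$, we have
\begin{equation}
\label{eq:F}
F(x)\le cx,\qquad c=eC_P.
\end{equation}

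A \emph{burst} is a nonempty finite set $\omega\subset[0,\infty)$. A \emph{burst measure} is a measure $Q$ on bursts with finite rate $\rho(Q)=\int|\omega|\,Q(\dd\omega)$. We define:
$(i)$ $\xi_Q$, the union of the sets $t+\omega$ over a Poisson process of pairs $(t,\omega)$ with intensity $\dd t\otimes Q$;
$(ii)$ $\theta_Q(\omega)$, the probability that at least one update of $\omega$ is delivered when the input of the queue is $\omega\cup\xi_Q$, with $\theta_Q(\emptyset)=0$;
and $(iii)$ the quantities
\begin{gather}
\psi(\theta)=\frac{2\theta}{2-\theta},\qquad
\Gamma(Q)=\int\psi\left(\theta_Q(\omega)\right)Q(\dd\omega),\nonumber\\
C_\Lambda=\sup\{\Gamma(Q):\rho(Q)\le\Lambda\}.\label{eq:C}
\end{gather}
The function $\psi(1-e^{-z})=2\tanh(z/2)$ is increasing and concave in $z\ge0$, and vanishes at $0$. Hence, for $p_k\in[0,1]$,
\begin{equation}
\label{eq:subadd}
\psi\Big(1-\prod_k(1-p_k)\Big)\le\sum_k\psi(p_k).
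\end{equation}

We use three standard facts.

\emph{Gaps.} For a stationary simple point process $\Xi$ of finite rate, let $X(t)$ be the gap following the point $t$, and put $\langle g(X)\rangle=\E\sum_{t\in\Xi\cap[0,1)}g(X(t))$. Campbell's formula \cite{LP}, applied to the last point of an interval, gives
\begin{equation}
\label{eq:palm}
\Prob\left(\Xi\cap(0,x)\ne\emptyset\right)=\langle\min(x,X)\rangle .
\end{equation}
In particular $\langle X\rangle\le1$. For $\Xi=\Xi^{(i)}$ we denote \eqref{eq:palm} by $\phi_i(x)$. This function is continuous, nondecreasing and concave, and $\phi_i(0)=0$.

\emph{Le Cam's bound} \cite{LeCam}. A point process that has one point with probability $\pi$, and none otherwise, is within total variation distance $\pi^2$ of the Poisson process with the same mean measure.

\emph{Harris' inequality} \cite{Harris,LP}. For increasing events of a Poisson process, the probability of the intersection is at least the product of the probabilities.

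\section{Age of Uncoordinated Streams in a Preemptive Queue}
\label{sec:age}

The main result of this section rests on four lemmas. The first concerns attempts that succeed independently with varying probabilities. Its second-moment argument is in the spirit of the scheduling lower bound in \cite{Kadota}.

\begin{lemma}
\label{lem:cs}
Let $(\theta_k)_{k\ge1}$ be a stationary sequence in $[0,1]$ and let $z>0$. Then
\[
\sum_{m\ge1}e^{-zm}\,\E\prod_{k=1}^m(1-\theta_k)\ \ge\ \frac1{\E\psi(\theta_1)+z}-\frac12 .
\]
\end{lemma}

\begin{proof}
Put $p_k=1-e^{-z}(1-\theta_k)$ and
\[
W_k=\sum_{m\ge1}\prod_{l=k}^{k+m-1}(1-p_l).
\]
The sequence $(W_k)$ is bounded and stationary, and the left side of the claim is $\E W_1$. With $A=1+W_2$ we have $W_1=(1-p_1)A$. Therefore
\begin{align*}
\E(p_1A)&=\E A-\E W_1=1,\\
\E\left(p_1(2-p_1)A^2\right)&=\E A^2-\E W_1^2=1+2\E W_1 .
\end{align*}
The Cauchy--Schwarz inequality gives $1\le(\frac12+\E W_1)\,\E\psi(p_1)$. Finally, $\psi(p_1)\le\psi(\theta_1)+z$ by \eqref{eq:subadd}.
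\end{proof}

The second lemma says that sparse independent streams, however they are designed, block a given set of updates essentially at least as often as independent bursts do.

\begin{lemma}
\label{lem:block}
Let $J$ be a set of streams and let $s,L,K,\epsilon>0$ satisfy $\phi_j(s)\le\epsilon$ for $j\in J$ and $\sum_{j\in J}\phi_j(s)\le K$. Define a measure on bursts by
\begin{equation}
\label{eq:Q}
Q(\cdot)=\frac1L\sum_{j\in J}\Prob\left(\Xi^{(j)}\cap[0,L)\in\cdot\,\right).
\end{equation}
Let $I_1,\dots,I_n$ be open intervals of length at most $s$, and say that a set \emph{blocks} if it meets all of them. Then for every $i\in J$,
\[
\Prob\Big(\bigcup_{j\in J\setminus\{i\}}\Xi^{(j)}\text{ blocks}\Big)\ge\Prob(\xi_Q\text{ blocks})-n\eta,
\]
where $\eta=\epsilon+\sqrt{\epsilon K}+2sK/L$.
\end{lemma}

\begin{proof}
We pass from the streams to $\xi_Q$ in three steps.

\emph{Step 1: Poisson numbers of copies.} For each $j\in J$, including $i$, take a Poisson number of independent copies of $\Xi^{(j)}$, with mean one. Let $\xi'$ be the union of all the copies. The \emph{trace} of a set is the collection of indices $k$ for which it meets $I_k$. The trace of $\Xi^{(j)}$ is nonempty with probability at most $n\phi_j(s)$. By Le Cam's bound, the nonempty traces of the streams $j\ne i$ can be coupled to agree with those of their copies, except with probability
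\[
\min\Big\{1,n^2\sum_{j\in J}\phi_j(s)^2\Big\}\le n\sqrt{\epsilon K}.
\]
The copies of $\Xi^{(i)}$ meet some $I_k$ with probability at most $n\epsilon$. So it remains to prove
\begin{equation}
\label{eq:step}
\Prob(\xi'\text{ blocks})\ge\Prob(\xi_Q\text{ blocks})-2nsK/L .
\end{equation}

\emph{Step 2: cutting.} Cut each copy along its own grid of mesh $L$, with an independent uniform offset. Record a nonempty piece as $(t,\omega)$ if its cell is $[t,t+L)$ and its content is $t+\omega$. By stationarity, the pieces of all the copies have mean measure $\dd t\otimes Q$. Define the \emph{inner trace} of $(t,\omega)$ as
\[
\{k:\ I_k\subset[t,t+L),\ (t+\omega)\cap I_k\ne\emptyset\}.
\]
If the inner traces of the pieces cover $\{1,\dots,n\}$, then $\xi'$ blocks. Moreover, the inner traces coming from one copy are pairwise disjoint.

\emph{Step 3: separating the pieces.} The \emph{type} of a copy is the family $\mathcal A$ of its nonempty inner traces. There are finitely many types, and the numbers of copies of the different types are independent Poisson variables, with means $m_{\mathcal A}$ say. Thus all members of $\mathcal A$ share one Poisson count. One type at a time, we replace this count by independent Poisson counts of mean $m_{\mathcal A}$, one for each member.

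Such a replacement cannot increase the probability of covering $\{1,\dots,n\}$. To see this, condition on the other types and let $U$ be the set that they leave uncovered. If $U$ is empty, or is not contained in the union of $\mathcal A$, nothing changes. Otherwise $U$ meets some number $l\ge1$ of members of $\mathcal A$, and by disjointness all of them are needed. The covering probability then changes from $1-e^{-m_{\mathcal A}}$ to $(1-e^{-m_{\mathcal A}})^l$.

After all the replacements, the nonempty inner traces form a Poisson process with unchanged mean measure. So they have the law of the nonempty inner traces of the pairs $(t,\omega)$ that make up $\xi_Q$.

It remains to compare inner traces with traces in $\xi_Q$. Fix $k$. The values of $t$ for which $[t,t+L)$ meets $I_k$ without containing it have Lebesgue measure at most $2s$. For each of them, the bursts $\omega$ for which $t+\omega$ meets $I_k$ have $Q$-measure at most $K/L$. So, except with probability $2nsK/L$, every pair in $\xi_Q$ has its inner trace equal to its trace. This proves \eqref{eq:step}.
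\end{proof}

\begin{lemma}
\label{lem:conv}
Let $K\ge1$, $M>K^6$ and $a>0$, and put $\zeta_K=(1+4c)/K+2ce^{-K/2}$. Every strategy of total rate at most $\Lambda$ satisfies
\begin{equation}
\label{eq:conv}
\Delta_{tot}\ge\frac{(M-K^6)^2}{C_\Lambda+a}-\frac{MK^4}{2}-\frac{M^2\zeta_K}{a^2}.
\end{equation}
\end{lemma}

\begin{proof}
The rates may be arbitrarily large, so we first choose a time scale adapted to the strategy:
\[
s=\max\Big\{x\le K:\ \sum_{j=1}^M\phi_j(x)\le K\Big\}>0 .
\]
Let $\ell_i$ be the rate of delivered updates of stream $i$ whose service time exceeds $s$. Applying \eqref{eq:F} to the gaps $X$ of the superposition of all the streams, we get
\[
\sum_i\ell_i\le\left\langle\mathbf 1\{X>s\}\min(1,cX)\right\rangle .
\]
If $s=K$, this is at most $1/K$ because $\langle X\rangle\le1$. If $s<K$, then $\sum_j\phi_j(s)=K$, and concavity gives $\sum_j\phi_j(s/2)\ge K/2$. In that case, by \eqref{eq:palm} and independence,
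\begin{align*}
\sum_i\ell_i&\le2c\left\langle(X-s/2)^+\right\rangle\\
&\le2c\prod_j\left(1-\phi_j(s/2)\right)\le2ce^{-K/2}.
\end{align*}

Set $\epsilon=K^{-5}$, $L=K^4$ and $J=\{j:\phi_j(s)\le\epsilon\}$. Then $|J|\ge M-K^6$, and Lemma~\ref{lem:block} applies with $\eta\le4K^{-2}$. The measure \eqref{eq:Q} has $\rho(Q)=\sum_{j\in J}\lambda_j\le\Lambda$. With $\nu_i=\ell_i+\eta c\,\phi_i(s)$, the bounds above give
\begin{equation}
\label{eq:nu}
\sum_{i\in J}\nu_i\le\zeta_K .
\end{equation}

Fix $i\in J$. Call an update of stream $i$ a \emph{candidate} if its service time is at most $s$ and at most the gap to the next update of the same stream. By \eqref{eq:F} and \eqref{eq:palm}, candidates have rate $\langle F(\min(s,X))\rangle\le c\,\phi_i(s)$, where $X$ now refers to $\Xi^{(i)}$. Every delivered update of stream $i$ is either a candidate or is counted in $\ell_i$.

For $k\ge1$ let cell $k$ be $[-kL,-(k-1)L)$, and define the stationary sequence
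\[
\theta_k=\theta_Q\left((\Xi^{(i)}+kL)\cap[0,L)\right).
\]
Take $\xi_Q$ independent of the system. Let $B_k$ be the event that $\xi_Q$ meets the service interval of every candidate generated in cell $k$. If $B_k$ fails, some update of cell $k$ would be delivered when the input consists of $\xi_Q$ and the updates of stream $i$ in that cell. Hence $\Prob(B_k\mid\Xi^{(i)})\ge1-\theta_k$.

Given $\Xi^{(i)}$ and its service times, the events $B_k$ are increasing in $\xi_Q$. We apply Harris' inequality and then average over the service times, which are independent from cell to cell. This yields
\[
\Prob(B_1\cap\dots\cap B_m)\ge\E\prod_{k=1}^m(1-\theta_k).
\]
Under the same conditioning, we apply Lemma~\ref{lem:block} to the service intervals of the candidates in cells $1,\dots,m$. Their expected number is at most $mLc\,\phi_i(s)$. An update counted in $\ell_i$ is generated in these cells with probability at most $mL\ell_i$. Therefore
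\[
\Prob\left(\Delta_i(0)\ge mL\right)\ge\E\prod_{k=1}^m(1-\theta_k)-mL\nu_i .
\]

Let $\gamma_i=\E\psi(\theta_1)/L$ and $z=aL/M$. By Lemma~\ref{lem:cs} and the bound $\sum_m me^{-zm}\le z^{-2}$,
\begin{align*}
\Delta_i&\ge L\sum_{m\ge1}e^{-zm}\,\Prob\left(\Delta_i(0)\ge mL\right)\\
&\ge\frac1{\gamma_i+a/M}-\frac L2-\frac{M^2\nu_i}{a^2}.
\end{align*}
By \eqref{eq:Q}, $\sum_{i\in J}\gamma_i=\Gamma(Q)\le C_\Lambda$. Summing over $i\in J$ and using the convexity of $1/x$ together with \eqref{eq:nu}, we obtain \eqref{eq:conv}.
\end{proof}

\begin{lemma}
\label{lem:ach}
Let $Q$ be a burst measure and let $0<\gamma<\Gamma(Q)$. For all large $M$ there is a strategy of total rate at most $\rho(Q)$ in which $\Delta_i\le M/\gamma$ for every $i$.
\end{lemma}

\begin{proof}
Take $B$ with $F(B)>0$, and let $Q'$ be the restriction of $Q$ to bursts contained in $[0,B]$. Call a burst \emph{good} if one of its updates is delivered with service time at most $B$. Let $\theta'(\omega)>0$ be the probability that $\omega$ is good in the presence of $\xi_{Q'}$. Removing competing bursts can only help, so by monotone convergence we can fix $B$ with $\int\psi(\theta')\,\dd Q'>\gamma$.

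Partition the bursts into finitely many classes according to the value of $\theta'$. Let class $b$ have mass $q_b>0$ under $Q'$, and let $\bar\theta_b$ be the mean of $\theta'$ on it. Since $\psi$ is uniformly continuous, a fine enough partition gives
\[
\Gamma'=\sum_bq_b\,\psi(\bar\theta_b)>\gamma .
\]
Fix $\delta\in(0,1/4)$ with $(1+\delta)\gamma<\Gamma'$.

Assign $M_b$ streams to class $b$, where $\sum_bM_b=M$ and $M_b/M\to q_b\psi(\bar\theta_b)/\Gamma'$. Put $T_b=M_b/q_b$. A stream of class $b$ has \emph{epochs} forming a stationary renewal process with gaps uniform on $[(1-\delta)T_b,(1+\delta)T_b]$. At each epoch $t$ it draws a new burst $\omega$ from $Q'$ conditioned on class $b$, and sends $t+\omega$. The total rate is $\rho(Q')$.

The \emph{window} of an epoch $t$ is $[t-B,t+2B]$. Let $T_0=\frac12\min_bT_b$, which is of order $M$. For large $M$, the windows of one stream are at least $T_0$ apart. Whether a burst is good then depends only on its own shape and service times, and on the bursts of other streams whose epochs lie in its window.

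We need one estimate. Given the past of a class $b$ stream up to time $u$, its epochs have mean density $O(1/M)$ on $[u+T_0,\infty)$, uniformly in that past. Indeed, the first epoch after $u$ is uniform on an interval that either has length $2\delta T_b$ or starts at $u$. In the second case, the interval has length at least $T_0$ if it reaches $u+T_0$. The later epochs have total density at most $1/(2\delta T_b)$ at any point $y$, because $[y-(1+\delta)T_b,y-(1-\delta)T_b]$ contains at most one epoch.

Fix a stream $i$ of class $b$ and condition on its epochs. Let $f_m$ be the conditional probability that none of its last $m$ bursts with epochs before $-2B$ is good. The next two observations hold uniformly in the conditioning.

First, fix $m$. By the estimate, another stream has an epoch in one of the $m$ windows with probability $O(1/M)$, and more than one such epoch with probability $O(1/M^2)$. It never has more than $m$. We apply Le Cam's bound to each stream and sum over the streams. It follows that the epochs in these windows, marked with their bursts, are within total variation distance $O(1/M)$ of a Poisson process with intensity $\dd t\otimes Q'$. As the windows are disjoint, $f_m\to(1-\bar\theta_b)^m$.

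Second, a burst is good if its window contains no epoch of another stream and its last update has $S\le B$. Given the outcomes of the earlier bursts, the estimate shows that this has probability at least $F(B)(1-O(1/M))^M$. So $f_m\le(1-p_0)^m$ for some $p_0>0$, all $m$ and all large $M$.

The age at time $0$ is at most the time since the last good epoch before $-2B$. The gaps are at most $(1+\delta)T_b$, and the mean backward recurrence time is at most half of this. Thus
\[
\Delta_i\le2B+(1+\delta)T_b\Big(\frac12+\sum_{m\ge1}\E f_m\Big).
\]
By dominated convergence, the last factor tends to $1/\bar\theta_b-1/2=1/\psi(\bar\theta_b)$. Since $T_b/M\to\psi(\bar\theta_b)/\Gamma'$, we get $\limsup\Delta_i/M\le(1+\delta)/\Gamma'<1/\gamma$ in each of the finitely many classes.
\end{proof}

\begin{thm}
\label{thm:main}
For every service law satisfying \eqref{eq:CP} and every budget $\Lambda\in(0,\infty]$, the optimal total average age of $M$ independent stationary streams satisfies
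\[
\lim_{M\to\infty}\frac{\Delta^*_\Lambda(M)}{M^2}=\frac1{C_\Lambda},
\]
where $C_\Lambda$ is given by \eqref{eq:C}.
\end{thm}

\begin{proof}
Lemma~\ref{lem:ach} gives the upper bound. For the lower bound, divide \eqref{eq:conv} by $M^2$ and let $M\to\infty$, then $K\to\infty$, and then $a\to0$.
\end{proof}

Note that Lemma~\ref{lem:ach} gives the same guarantee to every stream. So, as in \cite{NT}, minimizing the total age does not require sacrificing any stream, to leading order.

\section{Comparison with Poisson Streams}
\label{sec:poisson}

To evaluate $C_\Lambda$ we first bound $\Gamma(Q)$ using only the gaps inside the bursts. For $t\in\omega$, let $x_\omega(t)$ be the distance to the next point of $\omega$, with $x_\omega(t)=\infty$ for the last point. Define
\begin{align*}
h(x)&=\int\left|\{t\in\omega:x_\omega(t)\ge x\}\right|Q(\dd\omega),\\
H(x)&=\int_0^xh(y)\,\dd y,\qquad v(x)=e^{-H(x)} .
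\end{align*}
The function $h$ is nonincreasing, left-continuous and at most $\rho(Q)$.

\begin{lemma}
\label{lem:gap}
The process $\xi_Q$ misses a given interval of length $x$ with probability $v(x)$. Moreover, with $P=\E\,v(S)$ and $R=\E\left(h(S)v(S)\right)$,
\[
\Gamma(Q)\le\frac{2R}{2-P}.
\]
\end{lemma}

\begin{proof}
The shifts of $\omega$ that meet the interval have Lebesgue measure $\sum_{t\in\omega}\min(x,x_\omega(t))$. The $Q$-integral of this sum is $H(x)$, which proves the first claim.

So the update at $t\in\omega$ is delivered with probability
\[
p_t=\E\left(v(S)\mathbf 1\{S\le x_\omega(t)\}\right)\le P,
\]
and $\int\sum_{t\in\omega}p_t\,Q(\dd\omega)=R$. Given the service times, the losses of the updates of $\omega$ are increasing events of $\xi_Q$. Harris' inequality and the independence of the service times give $1-\theta_Q(\omega)\ge\prod_t(1-p_t)$. By \eqref{eq:subadd},
\[
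\psi(\theta_Q(\omega))\le\sum_{t\in\omega}\psi(p_t)\le\frac2{2-P}\sum_{t\in\omega}p_t .
\]
Integrating against $Q$ completes the proof.
\end{proof}

The next theorem covers, among others, exponential, shifted exponential, Erlang and uniform service times. Log-concave densities are bounded, so \eqref{eq:CP} holds for them.

\begin{thm}
\label{thm:lc}
If $S$ is a positive constant or has a log-concave density, then for every $\Lambda\in(0,\infty]$,
\begin{equation}
\label{eq:lc}
\lim_{M\to\infty}\frac{\Delta^*_\Lambda(M)}{M^2}
=\inf_{\lambda}\left\{\frac1{\lambda P_\lambda}-\frac1{2\lambda}\right\},
\end{equation}
where the infimum is over finite $\lambda\in(0,\Lambda]$. This value is approached by identically distributed, nearly periodic renewal streams.
\end{thm}

\begin{proof}
If $Q$ puts mass $\lambda$ on the single burst $\{0\}$, then $\xi_Q$ is Poisson and $\Gamma(Q)=\lambda\psi(P_\lambda)$. The reciprocal of this is the expression in braces, and the strategy of Lemma~\ref{lem:ach} consists of renewal streams with gaps uniform between $(1-\delta)M/\lambda$ and $(1+\delta)M/\lambda$. By Theorem~\ref{thm:main}, it remains to show that no other burst measure does better.

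Let $0<\rho(Q)\le\Lambda$. Since $e^{-\rho(Q)x}\le v(x)<1$ for $x>0$, there is $\lambda\in(0,\rho(Q)]$ with $P_\lambda=P$. We claim that
\begin{equation}
\label{eq:R}
R\le\lambda P_\lambda .
\end{equation}
Lemma~\ref{lem:gap} then gives $\Gamma(Q)\le\lambda\psi(P_\lambda)$, as required.

If $S=d$, then $\lambda=H(d)/d\ge h(d)$, which is \eqref{eq:R}. Suppose now that $S$ has a log-concave density $f$, extended by zero to $\mathbb R$. Let $D(x)=v(x)-e^{-\lambda x}$. Then $\E D(S)=0$, and \eqref{eq:R} says that $\E D'(S)\ge0$. As $H(x)/x$ is nonincreasing, there is $x_0\in[0,\infty]$ such that $D\le0$ before $x_0$ and $D\ge0$ after it.

If $x_0$ is not interior to the support of $f$, then $D$ has constant sign on this support. So $D$ vanishes there, and $\E D'(S)=0$.

Otherwise, fix $y>0$ and let $k=f(x_0-y)/f(x_0)$. By log-concavity, $f(x-y)-kf(x)$ is nonpositive for $x\le x_0$ and nonnegative for $x\ge x_0$. Hence
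\[
\E D(S+y)=\int_0^\infty D(x)\left(f(x-y)-kf(x)\right)\dd x\ge0 .
\]
Since $D$ is Lipschitz, we may divide $\E(D(S+y)-D(S))$ by $y$ and let $y\to0$. This gives $\E D'(S)\ge0$.
\end{proof}

For constant service time $d$ and $\Lambda=\infty$, the limit \eqref{eq:lc} is $\kappa d$, where
\[
\kappa=\min_{G>0}\frac{e^G-1/2}{G}=2.1555\ldots,
\]
with the minimum at load $G=\lambda d\approx0.768$. The best Poisson streams give $ed$. For exponential service of rate $\mu$, the limit is $1/\mu+1/(2\Lambda)$, against $1/\mu+1/\Lambda$ for Poisson streams. For the peak age there is no corresponding gain.

\begin{corollary}
\label{cor:peak}
Under the assumptions of Theorem~\ref{thm:lc}, the infimum of $\Delta_{peak,tot}/M^2$ over strategies of total rate at most $\Lambda$ tends to $\inf_\lambda1/(\lambda P_\lambda)$, over the same range of $\lambda$. So Poisson streams are asymptotically optimal for the total average peak age.
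\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:NT}. For the lower bound, let $r_i$ be the delivery rate of stream $i$. Each peak is at least the preceding interdeparture time, so the ergodic theorem and Jensen's inequality give $\Delta_{peak,i}\ge1/r_i$.

Take $J$ and $Q$ as in the proof of Lemma~\ref{lem:conv}. By Lemma~\ref{lem:block} with $n=1$, a candidate with service time $S$ is delivered with probability at most $v(S)+\eta$. Its service time is at most its gap within its cell, because cutting only replaces some gaps by $\infty$. Together with \eqref{eq:nu}, this gives $\sum_{i\in J}r_i\le R+\zeta_K$. Hence
\[
\Delta_{peak,tot}\ge\frac{(M-K^6)^2}{R+\zeta_K}.
\]
Now use \eqref{eq:R}, and let $M\to\infty$ and then $K\to\infty$.
\end{proof}

When the rates are unconstrained, Theorem~\ref{thm:main} shows that the ratio of the best Poisson total age to the optimal total age tends to $C_\infty/C_P$. The last theorem gives the extreme values of this gain.

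\begin{thm}
\label{thm:e}
Let the service law satisfy \eqref{eq:CP}.
\begin{enumerate}
\item We have $\sup_\lambda\lambda\psi(P_\lambda)\le(e/\kappa)\,C_P$. In particular, $C_\infty/C_P\le e/\kappa<1.262$ for the laws of Theorem~\ref{thm:lc}, and $e/\kappa$ is attained for constant service.
\item In general $C_\infty/C_P\le e$.
\item There are finitely supported service laws for which $C_\infty/C_P$ is arbitrarily close to $e$.
\end{enumerate}
\end{thm}

\begin{proof}
1) Write $P_\lambda=e^{-G}$, so that $\lambda\psi(P_\lambda)=\lambda/(e^G-1/2)$. If $G\le1$, Jensen's inequality gives $P_{\lambda/G}\ge1/e$. Hence $\lambda\le eGC_P$, and the bound follows from the definition of $\kappa$. If $G>1$, then
\[
\lambda\psi(P_\lambda)=\frac{\lambda P_\lambda}{1-P_\lambda/2}\le\frac{eC_P}{e-1/2}\le\frac{eC_P}{\kappa}.
\]
For $S=d$ we have $C_P=1/(ed)$ and $C_\infty=1/(\kappa d)$.

2) Choose the unit of time so that $C_P=1/e$. By Lemma~\ref{lem:gap} it suffices to show $R+P/2\le1$, that is, $\E\,w(S)\le1$ for $w=(h+\frac12)v$.

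We first show that for every $y>0$,
\begin{equation}
\label{eq:trunc}
\E\left(e^{-S/2}\mathbf 1\{S\le y\}\right)\le\int_0^y\left(1-\frac x2\right)^+e^{-x/2}\,\dd x .
\end{equation}
For $y\le2$ the right side is $ye^{-y/2}$. The bound then follows from $e^{-x/2}\le e^{1-y/2}e^{-x/y}$ for $x\le y$, together with $P_{1/y}\le y/e$. For $y>2$ it follows from $P_{1/2}\le2/e$.

Let $x_1=\sup\{x>0:h(x)\ge\frac12\}$, with $x_1=0$ if this set is empty. Let $v_1=v(x_1)$, which is $0$ if $x_1=\infty$. Then $w\ge v_1$ on $(0,x_1]$ and $w\le v_1$ beyond $x_1$. On $(0,x_1]$, both $h+\frac12$ and $e^{x/2}v(x)$ are nonincreasing. So $e^{x/2}(w(x)-v_1)^+$ is nonincreasing on $(0,\infty)$, and its level sets are intervals starting at $0$. Integrating \eqref{eq:trunc} over these level sets gives
\[
\E\,w(S)\le v_1+\int_0^{\min(x_1,2)}(w(x)-v_1)\left(1-\frac x2\right)\dd x .
\]
On this range $V=v-v_1$ is nonnegative, and $w-v_1\le-V'+V/2$ almost everywhere. So the integrand is at most
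\[
-V'(x)\left(1-\frac x2\right)+\frac{V(x)}2=-\frac{\dd}{\dd x}\left[V(x)\left(1-\frac x2\right)\right].
\]
The integral is therefore at most $V(0)=1-v_1$, and $\E\,w(S)\le1$.

3) Fix integers $n,N\ge1$ and reals $G>0$, $\beta>1$, and put $d_k=\beta^k$ for $k=1,\dots,n$. For small $\epsilon>0$, let $S=d_k$ with probability $\epsilon d_k$, and let $S=\epsilon^{-2}$ otherwise. Then
\[
C_P\le\epsilon\,\sigma(\beta)+\epsilon^2,\qquad
\sigma(\beta)=\sup_\lambda\sum_{k=1}^n\lambda d_ke^{-\lambda d_k}.
\]
At most one of the numbers $\lambda d_k$ lies in $(\beta^{-1/2},\beta^{1/2})$, so $\sigma(\beta)\to1/e$ as $\beta\to\infty$.

Let $Q$ put mass $G/(Nd_k)$ on the burst
\[
\omega_k=\{0,d_k,\dots,(N-1)d_k\},\qquad k=1,\dots,n.
\]
This measure does not depend on $\epsilon$, and
\begin{align*}
H(d_k)&=\sum_{l=1}^n\frac{G}{Nd_l}\left((N-1)\min(d_k,d_l)+d_k\right)\\
&\le G\left(k+\frac1{\beta-1}+\frac{n\beta^n}{N}\right).
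\end{align*}
A given update of $\omega_k$ has service time $d_k$ and is delivered with probability $\epsilon d_kv(d_k)$. Two given updates both have service time $d_k$ with probability $(\epsilon d_k)^2$. By the Bonferroni inequality,
\[
\theta_Q(\omega_k)\ge N\epsilon d_kv(d_k)-(N\epsilon d_k)^2 .
\]
Since $\psi(\theta)\ge\theta$, we get $C_\infty\ge\epsilon G\sum_kv(d_k)-O(\epsilon^2)$. Let $\epsilon\to0$, then $N\to\infty$, and then $\beta\to\infty$. The supremum of $C_\infty/C_P$ over these service laws is thus at least
\begin{equation}
\label{eq:levels}
eG\sum_{k=1}^ne^{-Gk}.
\end{equation}
As $n\to\infty$ this tends to $eG/(e^G-1)$, which tends to $e$ as $G\to0$.
\end{proof}

With $n=2$ and $G=1$, \eqref{eq:levels} equals $1+1/e>1.36$. By part 1), formula \eqref{eq:lc} therefore fails already for some service laws with three values, and bursts of several updates are needed in \eqref{eq:C}. In the construction, a closely spaced burst overrides a widely spaced one and is hardly disturbed by it. Preemption thus gives the streams priority levels without any coordination, much as power levels do in Metzner's ALOHA with capture \cite{Metzner}.

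\section{Conclusion}

For service laws with $\sup_\lambda\lambda P_\lambda<\infty$, we found the smallest total average age that many independent stationary streams can achieve in a preemptive queue, to leading order in the number of streams. Nearly periodic bursts approach it. For constant or log-concave service, single updates suffice: they save $M^2/(2\lambda)$ over Poisson streams of the same total rate $\lambda$, while the total peak age cannot be improved to leading order. For other service laws our formula remains variational. With unconstrained rates, bursts can then gain a factor arbitrarily close to $e$ over the best Poisson streams, and in the limit no independent stationary schedules gain more.

\end{document}
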